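# Two replicates with heteroscedastic error of unknown distribution: generic identifiability and a counterexample

Claude

*Autonomous unpublished manuscript*

**Keywords:** Heteroscedasticity; Identifiability; Kotlarski's lemma; Location-scale mixture; Measurement error

**AMS 2020 subject classifications:** 62G05, 62E10

## Abstract

We study whether two replicates $W_j=X+\sigma(X)U_j$ determine the distribution of $X$, the function $\sigma$ and the error distribution when all three are unknown. The covariate is bounded, and $\sigma$ is bounded away from zero and infinity. An explicit example shows that identifiability can fail, even with a smooth $\sigma$ and a covariate density bounded away from zero on an interval. Our main theorem shows that such failures are exceptional. If compactly supported location-scale mixtures of the true error law are identifiable, then two replicates identify the whole model, for every $\sigma$ and against every competing error law. The condition holds for a dense $G_\delta$ set of error densities and for almost every member of several standard families. Separate arguments cover Laplace and gamma errors, and cover normal errors when the competing models have Hölder continuous $\sigma$ and covariate densities bounded above and away from zero on an interval. In these cases the regression of a response on the covariate is identified nonparametrically, and a minimum distance estimator is consistent over compact parameter sets.

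## 1. Introduction

The precision of a measurement often depends on the quantity measured. A standard description is $W=X+\sigma(X)U$, with $U$ independent of the unobserved covariate $X$. The distribution of $U$ is rarely known, and many studies take only two measurements per subject. It is therefore important to know whether such data determine the model.

For constant $\sigma$ the question is well understood. Kotlarski [7] proved that two replicates suffice when the characteristic functions do not vanish, and Li and Vuong [11] based an estimator on this fact. Evdokimov and White [4] weakened the condition. Capitao-Miniconi et al. [2] removed it for light-tailed $X$. These arguments use a factorization of the joint characteristic function that is lost when $\sigma$ varies.

For nonconstant $\sigma$, Staudenmayer et al. [15] worked with normal errors, and Sarkar et al. [13] fitted flexible error distributions by Bayesian methods. Identifiability with an unknown error law is usually deduced from the theorem of Hu and Schennach [6], which needs a third informative variable and completeness conditions. Sarkar et al. [14], for example, assume three replicates and bounded completeness. Li, Ma and Li [10] developed semiparametric regression from two replicates with a known error density. They treated identifiability for linear regression with normal or Laplace errors and for logistic regression with normal errors. They suggested estimating the error density as well, and left the identifiability of that model open.

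In this article we answer the question for a bounded covariate and all error laws outside an exceptional class, and we show that exceptions exist. There are three main results.

1. Two replicates do not always suffice. We construct two models with smooth $\sigma$, different covariate distributions and different error densities that give the same law of $(W_1,W_2)$.
2. Two replicates suffice whenever compactly supported location-scale mixtures of the true error law are identifiable. This property is generic. The function $\sigma$ need only be bounded away from zero and infinity, and the competing error law is unrestricted.
3. The normal and Laplace laws lack this property, but they are also identified among all error laws. The normal case uses mild regularity conditions on $\sigma$ and the covariate density.

None of the positive results uses a third measurement, an instrument, or dependence between the response and the covariate.

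Section 2 gives the model and the counterexample, and Section 3 gives the identification theorems. Section 4 treats estimation, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Notation and model setup

### 2.1. Model specification

Let $Y$ be a response and $\mathbf Z$ a vector of error-free covariates. We observe $(Y,\mathbf Z,W_1,W_2)$, where

$$W_j=X+SU_j,\qquad j\in\{1,2\}. \tag{1}$$

The errors $U_1,U_2$ are independent with common law $P$, and $(U_1,U_2)$ is independent of $(Y,\mathbf Z,X,S)$. The measurement model of [10] is the case $S=\sigma(X)$. We also allow the scale $S$ to be random given $X$.

Let $G=\mathbb R\times(0,\infty)$. We regard $g=(x,s)\in G$ as the map $u\mapsto g\cdot u=x+su$. Then $G$ is a group with product $(x,s)(y,r)=(x+sy,sr)$ and identity $e=(0,1)$. Write $gP$ for the law of $g\cdot U$, $\varphi$ for the characteristic function of $P$, and $\nu$ for the law of $(X,S)$. The law of $(W_1,W_2)$ is

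$$K_{\nu,P}=\int gP\otimes gP\;\nu(dg).$$

We use two conditions on the pair $(\nu,P)$. The first is assumed throughout, for the true pair and every competitor. The second is assumed only where stated.

**(C1)** The measure $\nu$ has compact support in $G$, and $P$ is not a point mass.

**(C2)** The support of $X$ is a compact interval, on which $X$ has a density bounded above and away from zero. Moreover, $S=\sigma(X)$ with $\sigma$ positive and Hölder continuous.

The support of $\nu$ is not assumed known.

### 2.2. Identifiability considerations

For $g_0\in G$, replacing $P$ by $g_0P$ and $g$ by $gg_0^{-1}$ leaves (1) unchanged. We call two pairs related in this way *equivalent*. A pair is *standardized* if $P$ has mean zero and variance one. Equivalent standardized pairs are equal. We say that $(\nu,P)$ is *identified* if every pair $(\tilde\nu,\tilde P)$ with $K_{\tilde\nu,\tilde P}=K_{\nu,P}$ is equivalent to it.

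The first result reduces the problem to finding $P$.

**Proposition 1.** *Let $P$ be nondegenerate and let $\zeta$ be a finite signed measure with compact support in $G$. If $\int gP\otimes gP\,\zeta(dg)=0$, then $\zeta=0$. Consequently, under (C1) and with $P$ known, the law of $(Y,\mathbf Z,W_1,W_2)$ determines that of $(Y,\mathbf Z,X,S)$.*

For known $P$, this removes the need for the model-by-model verification in Section 2.2 of [10]. For unknown $P$, no equally general statement is possible.

**Theorem 1.** *For every integer $k\ge0$ there are two standardized pairs satisfying (C1) and (C2) such that:*

*(i) $K_{\nu,P}=K_{\tilde\nu,\tilde P}$;*

*(ii) $\sigma$ and $\tilde\sigma$ are infinitely differentiable, and $P$ and $\tilde P$ have $C^k$ densities and moment generating functions that are finite near zero;*

*(iii) $P\neq\tilde P$, and $X$ and $\tilde X$ have different supports.*

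**Remark 1.** A variant of the construction gives a homoscedastic model and a heteroscedastic model with the same law of $(W_1,W_2)$. In that variant the covariate of the heteroscedastic model is supported on two intervals. See the end of Appendix A.2.

## 3. Identification with unknown error distribution

### 3.1. Separating error laws

Our main condition concerns the true error law alone.

**(C3)** The only finite signed measure $\zeta$ with compact support in $G$ such that $\int gP\,\zeta(dg)=0$ is $\zeta=0$.

We call such a law *separating*. Condition (C3) says that compactly supported location-scale mixtures of $P$ are identifiable in the sense of Teicher [16]. It is invariant under shifting and rescaling $P$.

**Theorem 2.** *Under (C1) and (C3), the pair $(\nu,P)$ is identified.*

Thus, if one measurement would determine the law of $(X,S)$ with the error law known, two measurements determine it with the error law unknown. No moment, smoothness or symmetry assumption is made, and the competitor need not satisfy (C3).

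The proof considers the linear map that sends $\mathrm E\{h(W_1)\mid X,S\}$ in one model to the same conditional expectation in the other. This map is an isometry and commutes with affine changes of the measurement axis. Under (C3) it extends to all polynomials in $(x,s)$, and these two properties then force it to be a change of variables.

The next theorem shows that (C3) is the typical case. It also gives a criterion that involves only one tail.

**Theorem 3.** *(i) Let $w\ge1$ be continuous. Let $\mathcal D_w$ be the complete metric space of probability densities $f$ with $\int wf<\infty$, with distance $\int w|f-\tilde f|$. The separating densities form a dense $G_\delta$ subset of $\mathcal D_w$.*

*(ii) Suppose that, on some half-line $(c,\infty)$ with $c>0$, the law $P$ has a density given by an absolutely convergent series*

$$f(u)=u^{\delta}\sum_{j\ge0}c_ju^{jp}, \tag{2}$$

*where $\delta$ is real, $p$ is irrational of either sign, and every $c_j$ is nonzero. Then $P$ is separating.*

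**Remark 2.** The weight in (i) may grow arbitrarily fast, so genericity does not rely on heavy tails. Part (ii) applies to densities with right tail proportional to $u^\delta\exp(-u^p)$ or to $u^\delta(1+u^p)^{-q}$ with $q>0$. It covers the generalized normal, Weibull, generalized gamma, Fréchet, log-logistic, Burr and generalized $t$ families whenever the power $p$ is irrational.

### 3.2. Normal, Laplace and gamma errors

A location-scale family that satisfies a linear differential equation in $(x,s)$ is not separating; see Le et al. [8]. The normal family satisfies the heat equation. For the Laplace law with $\varphi(t)=(1+t^2)^{-1}$, the measure $(1-s^2\partial_x^2)\,gP$ does not depend on $s$. The two error laws considered in [10] therefore need other arguments. We use the following conditions.

**(C4)** $U$ is distributed as $c_0+c_1\Gamma_1+\cdots+c_k\Gamma_k$, where $k\ge1$, the $\Gamma_j$ are independent gamma variables, and $c_1,\ldots,c_k\ne0$.

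**(C5)** $U$ is unbounded, and $\mathrm E\exp\{c|U|\ln(1+|U|)\}<\infty$ for every $c>0$.

Condition (C4) includes the Laplace, asymmetric Laplace, gamma and variance-gamma laws. Condition (C5) includes the normal law, all finite normal mixtures, and the generalized normal laws with $p>1$.

**Theorem 4.** *(i) Under (C1) and (C4), the pair $(\nu,P)$ is identified.*

*(ii) Let two pairs satisfy (C1) and (C2), and let $P$ satisfy (C5). If $K_{\nu,P}=K_{\tilde\nu,\tilde P}$, then the pairs are equivalent.*

**Remark 3.** In both parts $\tilde P$ is arbitrary, and $\sigma$ may be constant, have flat pieces, or attain its maximum many times. Theorem 1 shows that the moment condition in (C5) cannot be weakened to finiteness of the moment generating function near zero. Both proofs begin by weighting extreme values of $W_1$. Related uses of extreme observations appear in [3,12].

Combining Theorems 2 and 4 with Proposition 1 gives the result for regression.

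**Corollary 1.** *Consider standardized models satisfying (C1). If the true error law satisfies (C3) or (C4), then the law of $(Y,\mathbf Z,W_1,W_2)$ determines $P$ and the law of $(Y,\mathbf Z,X,S)$. The same holds under (C5) among models that also satisfy (C2). In each case, a parameter $\boldsymbol\beta$ of the conditional law of $Y$ given $(X,\mathbf Z)$ is identified whenever it would be identified with $X$ observed.*

## 4. Asymptotic properties

Identification gives a consistent estimator by the minimum distance method, as in Beran and Millar [1]. Let $\Theta$ be a weakly compact set of standardized pairs whose measures $\nu$ are supported in a common compact subset of $G$. One example consists of all $\nu$ on $[0,1]\times[a,b]$, with $a>0$, and all standardized $P$ with $\mathrm E|U|^3\le C$.

Let $\Pi$ denote a law of $(Y,\mathbf Z,X,S)$, with $(X,S)$-marginal $\nu_\Pi$. Under $(\Pi,P)$, the observed vector has characteristic function

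$$\Psi_{\Pi,P}(\mathbf v,t_1,t_2)=\int e^{i\mathbf v^\top(y,\mathbf z)+i(t_1+t_2)x}\varphi(st_1)\varphi(st_2)\,d\Pi .$$

Let $\Psi_n$ be the empirical characteristic function of $n$ independent observations. Let $\|\cdot\|$ be the $L^2$ norm with respect to the standard normal distribution. Choose $(\widehat\Pi_n,\widehat P_n)$ to minimize $\|\Psi_n-\Psi_{\Pi,P}\|$, to within $1/n$, subject to $(\nu_\Pi,P)\in\Theta$.

**Theorem 5.** *Let the true value $(\Pi_0,P_0)$ satisfy $(\nu_{\Pi_0},P_0)\in\Theta$. Assume that $P_0$ satisfies (C3) or (C4), or that $P_0$ satisfies (C5) and all members of $\Theta$ satisfy (C2). Then, almost surely, $\widehat\Pi_n\to\Pi_0$ and $\widehat P_n\to P_0$ weakly.*

## 5. Discussion

For a bounded covariate, a variance function of arbitrary shape does not generically increase the number of replicates needed for identification. Failure is possible only if both competing error laws satisfy an exact linear relation among their shifted and rescaled copies. Theorem 1 shows that some such relations do cause failure, and Theorem 4 shows that others do not.

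We have not found a necessary and sufficient condition. In particular, the Student $t$ law is not separating [8] and satisfies neither (C4) nor (C5), so our results do not decide that case. Theorem 1 concerns the replicates alone, and a response that depends monotonically on $X$ might restore identifiability. We also give no convergence rates. Whether $\boldsymbol\beta$ can be estimated at the root-$n$ rate is a separate question.

## Appendix

For a bounded continuous function $h$, put $Th(g)=\int h(g\cdot u)P(du)$, and define $\tilde Th$ from $\tilde P$ in the same way. If $K_{\nu,P}=K_{\tilde\nu,\tilde P}$, then

$$\int Th_1\,Th_2\,d\nu=\int\tilde Th_1\,\tilde Th_2\,d\tilde\nu, \tag{A.1}$$

because both sides equal $\mathrm E\{h_1(W_1)h_2(W_2)\}$. The identity also holds for unbounded $h_1$ with $\mathrm E|h_1(W_1)|<\infty$.

By the Hahn–Banach and Riesz representation theorems, (C3) holds if and only if the functions $Th$ are dense in $C(D)$ for every compact $D\subset G$.

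### A.1. Proof of Proposition 1

Define signed measures on $(0,\infty)$ by $\zeta_j(B)=\int x^j\mathbf 1(s\in B)\,\zeta(dg)$. Suppose that $\zeta\neq0$. Polynomials are dense in the continuous functions on its support, so there is a smallest $k$ with $\zeta_k\ne0$. Taking the Fourier transform of the hypothesis at $(t,\tau-t)$ gives

$$0=\sum_{j\ge k}\frac{(i\tau)^j}{j!}\int\varphi(st)\varphi\{s(\tau-t)\}\,\zeta_j(ds).$$

The total variation of $\zeta_j$ grows at most geometrically in $j$. Dividing by $\tau^k$ and letting $\tau\to0$, we obtain $\int|\varphi(st)|^2\zeta_k(ds)=0$ for every $t$.

Hence the $\zeta_k$-mixture of the laws of $s\Delta$ vanishes, where $\Delta=U_1-U_2$. Integrating the bounded function $v\mapsto|v|^{iy}\mathbf 1(v\neq0)$ against this mixture yields

$$\mathrm E\{|\Delta|^{iy}\mathbf 1(\Delta\ne0)\}\int s^{iy}\zeta_k(ds)=0,\qquad y\in\mathbb R .$$

The first factor is nonzero near $y=0$, because $P$ is nondegenerate. The second factor is entire in $y$, so it vanishes identically. This gives $\zeta_k=0$, a contradiction.

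For the last assertion, let $q(Y,\mathbf Z)$ be bounded and measurable, and set $\zeta_q(B)=\mathrm E[q(Y,\mathbf Z)\mathbf 1\{(X,S)\in B\}]$. The observed law determines $\int gP\otimes gP\,\zeta_q(dg)$, and therefore determines $\zeta_q$. □

### A.2. Proof of Theorem 1

A mixture of two product laws on $\mathbb R^2$ generally has many representations [5]. We arrange for two of them to consist of shifted and rescaled copies of a single law each.

*Step 1: the error laws.* Fix an integer $m\ge\max(5,k+2)$ and put $\rho=2^{-1/m}$. Take mutually independent variables $\epsilon_n,N_n$, $n\ge0$, with

$$\Pr(\epsilon_n=\pm\tfrac12)=\tfrac12,\qquad \Pr(N_n=j)=2^{-j-1}\quad(j\ge0).$$

Define

$$V=\sum_{n\ge0}\rho^n(\epsilon_n+N_n-1),\qquad \tilde V=V-\epsilon_0 .$$

Both variables have mean zero and moment generating functions that are finite near zero. Also $\tilde V=N_0-1+\rho V'$, where $V'$ is a copy of $V$ independent of $N_0$.

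Grouping the indices modulo $m$ shows that $\sum\rho^n\epsilon_n$ is a sum of $m$ independent uniform variables, an observation due to Wintner [17]. The characteristic functions of $V$ and $\tilde V$ are therefore $O(|t|^{-m})$, so both variables have $C^{m-2}$ densities.

*Step 2: a two-point identity.* Let $Q_-$ and $Q_+$ be the laws of $\tilde V-\frac12$ and $\tilde V+\frac12$. Let $Q_0$ and $Q_1$ be the laws of $V$ and $\rho V-\frac32$. Conditioning on $\epsilon_0$ gives $Q_0=(Q_-+Q_+)/2$.

The variable $N_0$ equals zero with probability $1/2$, and otherwise is distributed as $1+N_0$. Hence $Q_-=(Q_1+Q_+)/2$, that is, $Q_1=2Q_--Q_+$. On substituting these expressions, the cross terms cancel and

$$\tfrac89\,Q_0\otimes Q_0+\tfrac19\,Q_1\otimes Q_1=\tfrac23\,Q_-\otimes Q_-+\tfrac13\,Q_+\otimes Q_+ . \tag{A.2}$$

*Step 3: continuous covariates.* Choose an infinitely differentiable function $a:\mathbb R\to[\rho,1]$ of period one such that $a=\rho$ near the integers, $a=1$ near the points of $\mathbb Z+\frac12$, and $|a'|\le3(1-\rho)$. Let $\tau$ be uniform on $[0,\frac32]$. Apply the map $w\mapsto a(\tau)(\tau+w)$ to both coordinates in (A.2), and average over $\tau$.

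The left side becomes the law of $(W_1,W_2)$ in (1) with error $V$ and

$$(X,S)=\begin{cases}\big(\tau a(\tau),\ a(\tau)\big)&\text{with probability }8/9,\\[2pt] \big((\tau-\tfrac32)a(\tau),\ \rho a(\tau)\big)&\text{with probability }1/9.\end{cases}$$

By periodicity, the right side becomes the law of $(W_1,W_2)$ with error $\tilde V$ and

$$(\tilde X,\tilde S)=\big(\tilde\tau a(\tilde\tau+\tfrac12),\ a(\tilde\tau+\tfrac12)\big),$$

where $\tilde\tau$ equals $\tau-\frac12$ or $\tau+\frac12$ with probabilities $2/3$ and $1/3$. The density of $\tilde\tau$ lies between $2/9$ and $2/3$ on its support $[-\frac12,2]$.

*Step 4: verification of (C2).* The three maps that express $X$ and $\tilde X$ in terms of $\tau$ and $\tilde\tau$ have derivatives at least $\rho-6(1-\rho)$. This is positive, since $\rho\ge2^{-1/5}>6/7$. Each map is therefore a smooth diffeomorphism onto its range.

It follows that $\tilde X$ has a density bounded above and away from zero on $[-\rho/2,2]$, and that $\tilde S$ is a smooth function of $\tilde X$. The two branches of $X$ have ranges $[0,\frac32]$ and $[-3\rho/2,0]$. On both branches, $S=\rho$ near $X=0$. So $S$ is a smooth function of $X$ on $[-3\rho/2,\frac32]$, and the density of $X$ is bounded above and away from zero there.

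Finally, divide $V$ and $\tilde V$ by their standard deviations and rescale $S$ and $\tilde S$ accordingly. The supports of $X$ and $\tilde X$ differ, so $P\ne\tilde P$ by Proposition 1. □

For Remark 1, take $a\equiv1$ and $\tau$ uniform on $[0,\frac54]$ in Step 3. Then $\tilde S$ is constant. Before standardization, $S=\rho$ for $X\in[-\frac32,-\frac14]$ and $S=1$ for $X\in[0,\frac54]$.

### A.3. Proof of Theorem 2

Assume that $K_{\nu,P}=K_{\tilde\nu,\tilde P}$, and let $F$ and $\tilde F$ be the supports of $\nu$ and $\tilde\nu$. For a function $a$ on $G$ and $\gamma\in G$, write $a_\gamma(g)=a(\gamma g)$. Replacing $h$ by $w\mapsto h(\gamma\cdot w)$ replaces $Th$ by $(Th)_\gamma$ and $\tilde Th$ by $(\tilde Th)_\gamma$. Hence (A.1) gives

$$\int Th_1(\gamma g)\,Th_2(\gamma g)\,\nu(dg)=\int\tilde Th_1(\gamma g)\,\tilde Th_2(\gamma g)\,\tilde\nu(dg),\qquad\gamma\in G. \tag{A.3}$$

*Step 1: extension of the map $Th\mapsto\tilde Th$.* The measure $\mu(dg)=s^{-1}dx\,ds$ is invariant under right multiplication. Given a compact $D\subset G$, put $B=D\tilde F^{-1}$. Then $B$ is compact, and $Bg\supset D$ for every $g\in\tilde F$. Integrating (A.3) over $\gamma\in B$ with $h_1=h_2=h$, we get

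$$\int_D(\tilde Th)^2d\mu\le\iint_B\{\tilde Th(\gamma g)\}^2\mu(d\gamma)\,\tilde\nu(dg)\le\mu(B)\sup_{BF}|Th|^2 .$$

By (C3), the functions $Th$ are dense in $C(G)$ for locally uniform convergence. The map $Th\mapsto\tilde Th$ is thus well defined and extends to a continuous linear map $L:C(G)\to L^2_{\rm loc}(\mu)$. It satisfies

$$L1=1,\qquad L(a_\gamma)=(La)_\gamma .$$

Approximate $a,b\in C(G)$ by functions of the form $Th$. As functions of $\gamma$, both sides of (A.3) converge in $L^1_{\rm loc}(\mu)$, again by right invariance. Therefore

$$\int a(\gamma g)b(\gamma g)\,\nu(dg)=\int La(\gamma g)\,Lb(\gamma g)\,\tilde\nu(dg)\quad\text{for almost every }\gamma. \tag{A.4}$$

By Fubini's theorem, this holds for any Borel versions of $La$ and $Lb$.

*Step 2: $L$ maps polynomials to polynomials.* If $a$ is a polynomial, then $a(\gamma g)=\sum_ic_i(\gamma)a_i(g)$ for finitely many polynomials $c_i$ and $a_i$. Hence $La(\gamma g)=\sum_ic_i(\gamma)La_i(g)$ for almost every $(\gamma,g)$. Fix a $g$ for which this holds for almost every $\gamma$. Since $\gamma\mapsto\gamma g$ is linear and invertible, $La$ agrees almost everywhere with a polynomial. We use that version from now on.

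For polynomials $a$ and $b$, both sides of (A.4) are continuous in $\gamma$. Taking $\gamma=e$ gives

$$\int ab\,d\nu=\int La\,Lb\,d\tilde\nu . \tag{A.5}$$

Define a linear functional on polynomials by $\eta(a)=La(e)$. Writing $(y,r)$ for the variables on which $\eta$ acts, we have

$$La(x,s)=\eta\{a(x+sy,sr)\},\qquad \eta(1)=1 .$$

*Step 3: $\eta$ is evaluation at a point.* Put $y_0=\eta(y)$ and $r_0=\eta(r)$. Taking $a(x,s)=s$ and $b=1$ in (A.5) gives $\int s\,d\nu=r_0\int s\,d\tilde\nu$. Thus $r_0>0$, and $g_0=(y_0,r_0)$ belongs to $G$.

Let $b(y,r)$ be either $y-y_0$ or $r-r_0$. In both cases,

$$b(x+sy,sr)=Lb(x,s)+s\,b(y,r).$$

Consequently, for every polynomial $a$,

$$L(ab)(x,s)=La(x,s)\,Lb(x,s)+s\,\eta\{a(x+sy,sr)\,b(y,r)\}.$$

Applying (A.5) to $(ab,1)$ and to $(a,b)$ shows that $L(ab)$ and $La\,Lb$ have the same integral with respect to $\tilde\nu$. The last term therefore integrates to zero. For $a(x,s)=x^js^k$, this reads

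$$\sum_{i=0}^j\binom ji\Big(\int x^{j-i}s^{i+k+1}d\tilde\nu\Big)\,\eta(y^ir^kb)=0 .$$

The coefficient of the term $i=j$ is positive. Induction on $j$ gives $\eta(y^jr^kb)=0$ for all $j,k\ge0$. So $\eta$ vanishes on the ideal generated by $y-y_0$ and $r-r_0$. Since $\eta(1)=1$, we conclude that $\eta(a)=a(g_0)$.

*Step 4: conclusion.* We have shown that $La(g)=a(gg_0)$ for polynomials. By the Weierstrass theorem and the continuity of $L$, the same holds almost everywhere for every $a\in C(G)$. For $a=Th$ both sides are continuous, so $\tilde Th(e)=Th(g_0)$. Hence $\tilde P=g_0P$. Proposition 1 now shows that $\nu$ is the image of $\tilde\nu$ under $g\mapsto gg_0$. □

### A.4. Proof of Theorem 3

*Part (i).* Write $T_f$ for the operator $T$ when $P$ has density $f$. For a compact $D\subset G$, a monomial $a$ and $\varepsilon>0$, let $O(D,a,\varepsilon)$ be the set of $f\in\mathcal D_w$ such that $\sup_D|T_fh-a|<\varepsilon$ for some bounded continuous $h$. This set is open, because $|T_fh-T_{\tilde f}h|\le\sup|h|\int|f-\tilde f|$.

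The separating densities are the intersection of these sets over an exhausting sequence of compact sets, all monomials, and $\varepsilon\in\{1,\frac12,\frac13,\ldots\}$. By Baire's theorem, it suffices to show that each set is dense.

Compactly supported densities are dense in $\mathcal D_w$. Let $f_0$ be supported in a compact interval $I$, and let $d$ be the degree of $a$. Choose $u_0<\cdots<u_d$, and put $I_j=[u_j,u_j+1]$, so that the compact sets $D\cdot I,D\cdot I_0,\ldots,D\cdot I_d$ are pairwise disjoint. For small $\theta>0$, put

$$f=\{1-(d+1)\theta\}f_0+\theta\sum_{j=0}^d\mathbf 1_{I_j}.$$

Given polynomials $q_0,\ldots,q_d$ of degree at most $d$, there is a bounded continuous $h$ that vanishes on $D\cdot I$ and equals $q_j$ on $D\cdot I_j$. On $D$ we then have

$$T_fh(x,s)=\theta\int_0^1b(x+sv,s)\,dv,\qquad b(x,s)=\sum_{j=0}^dq_j(x+su_j).$$

By the Vandermonde determinant, $b$ ranges over all polynomials of degree at most $d$. Averaging over $v$ is invertible on that space, because it is the identity plus a map that lowers the degree in $x$. Hence $T_fh=a$ on $D$ for a suitable $h$. Since $f\to f_0$ as $\theta\to0$, the set $O(D,a,\varepsilon)$ is dense.

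*Part (ii).* Let $\zeta$ have compact support and satisfy $\int gP\,\zeta(dg)=0$. For large real $v$, the density of this mixture at $v$ is

$$v^\delta\sum_{j\ge0}c_jv^{jp}H_j(v),\qquad H_j(v)=\int s^{-1-\delta-jp}(1-x/v)^{\delta+jp}\,\zeta(dg).$$

Let $M>0$ bound $|x|$ on the support of $\zeta$. The functions $H_j$ are holomorphic and single valued for complex $v$ with $|v|>2M$. There they satisfy $|H_j(v)|\le C^{j+1}$ for some constant $C$.

The power series $\sum c_jz^j$ has infinite radius of convergence if $p>0$, and positive radius if $p<0$. In either case,

$$\sum_{j\ge0}c_je^{jpz}H_j(e^z)$$

converges absolutely and locally uniformly on a right half-plane. It vanishes for large real $z$, and so vanishes identically.

Replacing $z$ by $z+2\pi in$ gives $\sum_jc_je^{jpz}H_j(e^z)\,\omega^j=0$ for $\omega=e^{2\pi inp}$, $n\in\mathbb Z$. These points are dense in the unit circle, because $p$ is irrational. Every coefficient of this absolutely convergent Fourier series is therefore zero. Thus $H_j\equiv0$ for all $j$.

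Expanding $H_j$ in powers of $1/v$ gives

$$\binom{\delta+jp}{k}\int x^ks^{-1-\delta-jp}\,\zeta(dg)=0,\qquad j,k\ge0 .$$

At most one of the numbers $\delta+jp$ is an integer. Hence there is a $j_0$ such that the integrals vanish for all $j\ge j_0$ and all $k$. The measure $s^{-1-\delta-j_0p}\zeta$ then annihilates all polynomials in $(x,s^{-p})$, and so $\zeta=0$. □

### A.5. Proof of Theorem 4(i)

We use three standard facts about entire functions of exponential type [9].

- A quotient of two such functions is of exponential type if it is entire (Lindelöf).
- Such a function is constant if it is bounded on both coordinate axes (Phragmén–Lindelöf and Liouville).
- Such a function has the form $e^{c+c't}$ if it has no zeros (Hadamard).

Assume that $K_{\nu,P}=K_{\tilde\nu,\tilde P}$. After reflecting both models if necessary, $U$ is unbounded above. After passing to equivalent pairs, the maximum of $s$ equals one on both supports, and

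$$\varphi(t)=\prod_{j=1}^k(1-ic_jt)^{-a_j},\qquad a_j>0,\quad c_j\neq0 .$$

By (1) and (C1), $\tilde U$ is also unbounded above and has moments of all orders.

*Step 1: the ratio $\tilde\varphi/\varphi$ is meromorphic.* Let $h_n(w)=w_+^n$, and let $\|\cdot\|_n$ denote the $L^n$ norm. Minkowski's inequality gives

$$\big|\{Th_n(x,s)\}^{1/n}-s\|U_+\|_n\big|\le|x|,$$

and $\|U_+\|_n\to\infty$. For small $\varepsilon>0$, the probability measure proportional to $Th_n\,d\nu$ therefore gives the set $\{s\le1-2\varepsilon\}$ mass at most

$$\frac1{\nu(s>1-\varepsilon)}\Big\{\frac{1-2\varepsilon+o(1)}{1-\varepsilon+o(1)}\Big\}^n\to0 .$$

The same holds in the other model. Along a common subsequence, both probability measures converge weakly to laws on $\{s=1\}$.

Apply (A.1) to $h_n$ and $e^{itw}$, divide by $\mathrm Eh_n(W_1)$, and pass to the limit. This gives

$$A(t)\varphi(t)=\tilde A(t)\tilde\varphi(t),\qquad t\in\mathbb R,$$

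where $A$ and $\tilde A$ are characteristic functions of compactly supported laws. They are entire, of exponential type, and positive on the imaginary axis. Put $R=A/\tilde A$, so that $\tilde\varphi=R\varphi$ on the real line.

*Step 2: $R$ has no poles.* The function $\varphi$ extends holomorphically and without zeros to $\operatorname{Re}t>0$. Let $\Phi(t)\in L^2(\nu)$ be the function $(x,s)\mapsto e^{itx}\varphi(st)$. Then $\Phi$ is holomorphic on that half-plane. For real $t$, define $\tilde\Phi(t)\in L^2(\tilde\nu)$ in the same way.

By (A.1), the families $\Phi(t)$ and $\tilde\Phi(t)$, $t>0$, have the same inner products. So there is a linear contraction $J:L^2(\nu)\to L^2(\tilde\nu)$ with $J\Phi(t)=\tilde\Phi(t)$ for $t>0$. The identity

$$\tilde A(st)\,\{J\Phi(t)\}(x,s)=e^{itx}A(st)\varphi(st)\qquad\text{in }L^2(\tilde\nu)$$

holds for $t>0$, and extends to $\operatorname{Re}t>0$ by the identity theorem. It follows that

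$$\int|R(st)|^2\,\mathbf 1\{\tilde A(st)\neq0\}\,\tilde\nu(dg)$$

is locally bounded on the half-plane.

Suppose that $R$ has a pole at $t_0$ with $\operatorname{Re}t_0>0$. Integrate the last display, with respect to area, over a compact subset of the half-plane whose interior contains $t_0/s$ for every $(x,s)$ in the support of $\tilde\nu$. The result is finite. By Tonelli's theorem it is also infinite, because a meromorphic function is not square integrable near a pole.

So $R$ has no poles in the right half-plane. The relation $R(-\bar t)=\overline{R(t)}$ excludes poles in the left half-plane, and $\tilde A$ has no zeros on the imaginary axis. Thus $R$ is entire, and hence of exponential type.

*Step 3: $R$ has no zeros.* Put $N(t)=R(t)R(-t)$. This even function is nonnegative on both coordinate axes. Put also $\chi(t)=\prod_j(1+c_j^2t^2)^{-a_j}$ and $a=\sum_ja_j$. Equality of the characteristic functions of $W_1-W_2$ gives

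$$\int N(st)\chi(st)\,\tilde\nu(dg)=\int\chi(st)\,\nu(dg),\qquad t>0. \tag{A.6}$$

This identity extends to $\operatorname{Re}t>0$, and then by continuity to $t=iy$ for large $y>0$. At these points,

$$\chi(isy)=e^{-i\pi a}\prod_j(c_j^2s^2y^2-1)^{-a_j}.$$

Thus, far out on each of the two rays, $\chi(st)$ has constant argument and modulus of exact order $|t|^{-2a}$, uniformly over both supports. Since $N\ge0$ there, (A.6) shows that $\int N(st)\,\tilde\nu(dg)$ is bounded on both axes.

This function of $t$ is entire and of exponential type, so it is constant. Its $j$th Taylor coefficient is that of $N$ multiplied by $\int s^jd\tilde\nu>0$. Hence $N\equiv1$.

Therefore $R$ has no zeros, $R(0)=1$, and $|R|=1$ on the real line. It follows that $R(t)=e^{iu_0t}$ with $u_0$ real. So $\tilde P$ is a translate of $P$, and Proposition 1 completes the proof. □

### A.6. Proof of Theorem 4(ii)

After reflection, $U$ is unbounded above. By (1) and (C1), $\tilde U$ is also unbounded above and satisfies (C5).

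Let $\Lambda(\lambda)=\ln\mathrm Ee^{\lambda U}$. This function is convex, and $\Lambda'(\lambda)\to\infty$ as $\lambda\to\infty$. For $u\ge0$ and $c>0$ we have

$$\lambda u\le cu\ln(1+u)+ce^{\lambda/c}.$$

Condition (C5) thus gives $\Lambda(\lambda)\le C_c+ce^{\lambda/c}$ for every $c>0$ and $\lambda\ge0$. Since $\Lambda'(\lambda)\le\Lambda(\lambda+1)-\Lambda(\lambda)$, we obtain

$$\ln\Lambda'(\lambda)=o(\lambda). \tag{A.7}$$

Let $s_*$ be the maximum of $\sigma$, let $s_-$ be its minimum, and let $x_*$ be its largest maximizer. Define

$$\ell_\lambda(x)=\lambda(x-x_*)+\Lambda\{\lambda\sigma(x)\}-\Lambda(\lambda s_*).$$

We show that the probability measure proportional to $e^{\ell_\lambda(x)}f_X(x)\,dx$ converges to the point mass at $x_*$.

Fix $\varepsilon>0$ and let $\lambda$ be large. Convexity gives

$$\ell_\lambda(x)\le\lambda\big[x-x_*-\{s_*-\sigma(x)\}\Lambda'(\lambda s_-)\big].$$

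This is at most $-\varepsilon\lambda$ for $x\le x_*-\varepsilon$. It is also at most $-\varepsilon\lambda$ for $x\ge x_*+\varepsilon$, because $s_*-\sigma(x)$ is bounded away from zero there and $\Lambda'\to\infty$.

For a lower bound, let $\alpha\in(0,1]$ and $C$ be a Hölder exponent and constant of $\sigma$. Put $r=\{\lambda\Lambda'(\lambda s_*)\}^{-1/\alpha}$, which is at most $1/\lambda$ for large $\lambda$. For $|x-x_*|\le r$, convexity gives

$$\ell_\lambda(x)\ge-\lambda r-C\lambda\Lambda'(\lambda s_*)r^\alpha\ge-1-C .$$

By (C2) and (A.7), $\int e^{\ell_\lambda}f_X\ge c'r=e^{-o(\lambda)}$ for some $c'>0$. The two bounds prove the claimed convergence.

Consequently, for every bounded continuous $h$,

$$\lim_{\lambda\to\infty}\frac{\mathrm E\{e^{\lambda W_1}h(W_2)\}}{\mathrm E\,e^{\lambda W_1}}=\mathrm E\,h(x_*+s_*U).$$

The same argument applies to the other model, and the left side is common to both. Hence $x_*+s_*U$ and $\tilde x_*+\tilde s_*\tilde U$ have the same law. Proposition 1 completes the proof. □

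### A.7. Proof of Theorem 5

Write $\Psi_0=\Psi_{\Pi_0,P_0}$. Almost surely the empirical law converges weakly, so $\|\Psi_n-\Psi_0\|\to0$ by dominated convergence. On this event,

$$\|\Psi_{\widehat\Pi_n,\widehat P_n}-\Psi_0\|\le2\|\Psi_n-\Psi_0\|+1/n\to0 .$$

Every subsequence has a further subsequence along which these characteristic functions converge almost everywhere to $\Psi_0$. Lévy's continuity theorem remains valid under almost everywhere convergence to a characteristic function. The fitted laws of $(Y,\mathbf Z,W_1,W_2)$ therefore converge weakly to the true law.

In particular, the $(Y,\mathbf Z)$-marginals of $\widehat\Pi_n$ are tight. Since $\Theta$ is compact, the sequence $(\widehat\Pi_n,\widehat P_n)$ is relatively compact. Any limit point $(\Pi,P)$ satisfies $(\nu_\Pi,P)\in\Theta$. By the continuous mapping theorem, it generates the true observed law. Corollary 1 then gives $(\Pi,P)=(\Pi_0,P_0)$. □
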